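# Quadratic Convergence of a Jacobi-Type Trust Region Algorithm to Nondegenerate Interior Nash Equilibria of Strongly Connected Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Yuan's trust region method for Nash equilibrium problems, a player moves only if the move lowers its own objective while the other players are held fixed. Yuan's theorem gives stationarity along a subsequence when a weighted Jacobian is uniformly positive definite. We keep this acceptance rule and change the choice of regions and models. For smooth games with closed convex strategy sets, a block P-property at one accumulation point then implies R-linear convergence of the whole sequence to a stationary point. The convergence is Q-quadratic if, in addition, the limit is interior, the Jacobian is locally Lipschitz and the players' interaction graph is strongly connected. Locally the P-property is unnecessary: a nonsingular Jacobian with positive definite diagonal blocks can replace it. The quadratic phase is coordinated and uses a finite difference Jacobian.

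**Keywords:** Nash equilibrium, trust region, unilateral descent, P-matrix, quadratic convergence

**AMS(MOS) Subject Classification:** 65K05, 90C33, 91A10

## 1 Introduction

Consider $N\ge2$ players. Player $v$ chooses $x_v$ in a nonempty closed convex set $X_v\subset\mathbb R^{n_v}$ and faces the problem

$$\min_{x_v\in X_v}u_v(x_v,x^{-v}),\tag{1.1}$$

where $x^{-v}$ collects the choices of the others. Put $X=\prod_vX_v\subset\mathbb R^n$, $g_v=\nabla_{x_v}u_v$ and $g=(g_1,\dots,g_N)$. A Nash equilibrium solves all the problems (1.1) at once. It is therefore *stationary*, that is, a zero of

$$F(x)=\Pi_X(x-g(x))-x,\tag{1.2}$$

where $\Pi_X$ is the Euclidean projection. We call a step from $x\in X$ to $x+d\in X$ *improving* if

$$Ared_v:=u_v(x)-u_v(x_v+d_v,x^{-v})>0\quad\text{for every }v\text{ with }d_v\ne0.\tag{1.3}$$

Yuan [17] introduced a Jacobi-type method with one trust region per player, all of whose steps are improving. His Theorem 3.1 states that $\liminf\|F(x^{(k)})\|=0$, provided that the iterates stay in a bounded convex set on which a weighted Jacobian of $-F$ is uniformly positive definite. (The hypothesis is printed for $F$. We reverse the sign, as is needed already without constraints, where $F=-g$.) The abstract of [17] also announces superlinear convergence, but the version we consulted contains no such theorem. Example 4.1 shows that it fails with exact Hessian models, whatever the radii.

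Simple gradient dynamics converge under weighted strict monotonicity [14] or variational stability [12], and best response dynamics converge under a block diagonal dominance condition [13]. The block P-property is a standard condition for uniqueness [4, 13]. Linearly convergent descent methods on gap functions are also known for some nonmonotone problems [11, 18].

The known fast methods do not enforce (1.3). Newton-type methods such as [9, 15, 16] test only a common merit function. Latafat, Tatarenko and Bemporad [10] correct regularized best responses in monotone games, and obtain superlinear convergence through a line search on a gap function. Closest to our aim are Bueno, Haeser and Kolossoski [2]. Their Newton method for two unconstrained players gives each player descent against a *predicted* move of the opponent. To our knowledge, no earlier method combines (1.3) with superlinear convergence, even for strongly monotone games.

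We give a modification of Yuan's method in which every step is improving, and prove the following.

1. If the relevant Jacobian is continuous near one accumulation point and is a block P-matrix there, the whole sequence converges R-linearly to that point, which is stationary (Theorem 3.1). Under uniform global assumptions, the iteration count is polynomial in the problem constants and has no explicit dependence on $n$ or $N$ (Theorem 3.2).
2. Suppose that an interior stationary point has a locally Lipschitz, nonsingular Jacobian with positive definite diagonal blocks and a strongly connected interaction graph. Then it attracts all nearby iterates Q-quadratically (Theorem 4.1). No monotonicity or P-property is assumed, and the point may be unstable for gradient dynamics with every choice of positive weights.
3. In every unconstrained quadratic game with strictly convex players and a nonsingular Jacobian, finitely many improving steps lead from any point to the equilibrium (Corollary 4.1).

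Several ingredients have earlier sources. We use Fukushima's gap function [7]. Lemma 3.3 is a quantitative block form of the semipositivity of P-matrices [8]. Dennis and Moré [3] showed that a model needs to be accurate only along the step, which explains why block diagonal models can suffice. Friedman and Mezzetti [6] studied finite improvement paths with one player moving at a time, in particular for generic quasi-concave two-player games. The advantage of time-varying over constant decentralized gains is known in control theory [1], without the restriction (1.3).

Section 2 states the algorithm. Section 3 treats global convergence and Section 4 the local rate. Section 5 discusses the limits of the results.

## 2 A Jacobi-type Trust Region Algorithm

All norms are Euclidean. For $h\in\mathbb R^n$, the vector $h^{[v]}$ agrees with $h$ in block $v$ and is zero elsewhere. The blocks of a matrix $A$ are written $A_{uv}$. The functions $u_v$ are defined on an open set containing $X$. For $x\in X$, the projection in (1.2) satisfies

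$$(g_v+F_v)^T(y-F_v)\ge0\qquad\text{whenever }x_v+y\in X_v.\tag{2.1}$$

Either of two merit functions $f$ may be used. Each comes with auxiliary maps $\Phi$ and $E$.

* **Choice I** (as in [17]): $f=\frac12F^TGF$, $\Phi=-GF$ and $E=0$. Here $G\succeq I$ is a fixed symmetric block diagonal matrix.
* **Choice II** (as in [7]): $f=-g^TF-\frac12\|F\|^2$, $\Phi=g$ and $E=g+F$. Here we put $G=I$.

With Choice II we shall need no differentiability of the projection. Let $e_v=-E_v^TF_v$. Taking $y=0$ in (2.1) shows, for both choices, that

$$e_v\ge0,\qquad\tfrac12\|F\|^2\le f\le\sum_ve_v+\tfrac12\|G\|\|F\|^2.\tag{2.2}$$

Write $f_k=f(x^{(k)})$. At iteration $k$, quantities without an argument are evaluated at $x=x^{(k)}$. The number

$$c_v=e_v+k\,F^T\big(\Phi(x+F^{[v]}/k)-\Phi(x)\big)\tag{2.3}$$

estimates the rate at which $f$ falls when player $v$ alone moves along $F_v$. Given a parameter $t_k\ge1$, set

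$$\lambda_v=\min\Big\{1,\frac{[c_v]_+}{\|F_v\|^2}\Big\},\qquad w_v=\frac{\lambda_v}{t_k},\qquad\pi_k=\sum_v\lambda_vc_v,\tag{2.4}$$

where $[c]_+=\max\{c,0\}$, and $\lambda_v=0$ if $F_v=0$. With a symmetric matrix $B_{v,k}$, the subproblem of player $v$ is

$$\min\ \phi_v(d_v)=g_v^Td_v+\tfrac12d_v^TB_{v,k}d_v\tag{2.5}$$

$$\text{s.t.}\quad d_v\in w_v\{y:\ \|y\|\le\|F_v\|,\ x_v+y\in X_v\}.\tag{2.6}$$

Without constraints, (2.6) is the ball of radius $w_v\|g_v\|$. In general, the feasible set is contracted together with the ball. We allow any $d_v$ in (2.6) such that

$$\phi_v(d_v)\le\phi_v(w_vF_v).\tag{2.7}$$

A *fast move* from $x$ is a finite sequence of improving steps that stays within distance $\|F(x)\|^{1/2}$ of $x$ and ends at a point with merit value at most $\frac12f(x)$. Section 4 constructs such moves. The results of Section 3 hold whether or not they are used.

**Algorithm 2.1.**

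*Step 1.* Choose $x^{(1)}\in X$. Set $t_1=1$ and $k=1$.

*Step 2.* If $F(x^{(k)})=0$, stop. Optionally look for a fast move. If one is found, let $x^{(k+1)}$ be its end point, set $t_{k+1}=t_k$ and go to Step 5.

*Step 3.* Compute (2.3), (2.4) and steps $d_v$ satisfying (2.6), (2.7). Replace $d_v$ by zero if $Ared_v\le0$.

*Step 4.* If $f_k-f(x^{(k)}+d)\ge\pi_k/(4t_k)$, set $x^{(k+1)}=x^{(k)}+d$ and $t_{k+1}=\max\{1,t_k/2\}$. Otherwise set $x^{(k+1)}=x^{(k)}$ and $t_{k+1}=2t_k$.

*Step 5.* Increase $k$ by one and return to Step 2.

An iteration that uses Steps 3 and 4 is called *basic*. It is *successful* if the test in Step 4 holds. The iterates are feasible, $f_k$ is nonincreasing, and every step taken is improving. Statements about limits refer to the case in which the algorithm does not stop.

## 3 Convergence Properties

**Assumption 3.1.** The map $g$ is continuous. Each $g_v$ is locally Lipschitz in $x_v$, locally uniformly in $x^{-v}$. There is a constant $\beta$ with $\|B_{v,k}\|\le\beta$ at all basic iterations.

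This assumption is in force throughout the section. For a matrix $A$, define

$$\mu(A)=\min_{\|h\|=1}\sum_v\big[h_v^T(Ah)_v\big]_+.\tag{3.1}$$

This is a continuous function of $A$, and $\mu(A)\le\|A\|$. We call $A$ a *block P-matrix* if $\mu(A)>0$. Thus at least one of the terms $h_v^T(Ah)_v$ must be positive for each $h\ne0$, whereas positive definiteness requires their sum to be positive.

We first bound the change in the merit function.

**Lemma 3.1.** *If $x,x+d\in X$ and $b=\Phi(x+d)-\Phi(x)$, then*

$$f(x+d)\le f(x)+E^Td-F^Tb+\tfrac12\|b\|^2.\tag{3.2}$$

**Proof.** For Choice I, expand $f(x+d)$ using $F(x+d)=F-G^{-1}b$ and $G^{-1}\preceq I$.

For Choice II, we have $f=\frac12\|g\|^2-\frac12\operatorname{dist}(x-g,X)^2$. The function $\frac12\operatorname{dist}(\cdot,X)^2$ is convex, and its gradient at $x-g$ is $-E$. Hence

$$f(x+d)\le f(x)+g^Tb+\tfrac12\|b\|^2+E^T(d-b),$$

which is (3.2). □

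**Lemma 3.2.** *Conditions (2.6) and (2.7) imply*

$$\|d_v-w_vF_v\|\le2\beta w_v^2\|F_v\|,\qquad E_v^Td_v\le-w_ve_v+\tfrac12\beta^2w_v^3\|F_v\|^2.\tag{3.3}$$

**Proof.** We may assume $w_v>0$. Write $d_v=w_vy$ and $\delta=\|y-F_v\|$. Since $\|y\|\le\|F_v\|$, we have $F_v^T(y-F_v)\le-\delta^2/2$. Moreover, (2.7) gives

$$g_v^T(y-F_v)\le\tfrac12w_v(F_v-y)^TB_{v,k}(F_v+y)\le\beta w_v\|F_v\|\delta.$$

Adding these inequalities and using (2.1), we obtain

$$0\le(g_v+F_v)^T(y-F_v)\le\beta w_v\|F_v\|\delta-\tfrac12\delta^2\le\tfrac12\beta^2w_v^2\|F_v\|^2.$$

This proves the first bound, and also the second for Choice II. For Choice I the second bound is trivial. □

The next lemma shows that suitable unequal radii give descent, even when equal radii do not.

**Lemma 3.3.** *Let $\|A\|\le L$, $\mu(A)\ge\mu>0$, $\tau>0$ and $F\in\mathbb R^n$. There is $\lambda'\in[0,1]^N$ such that $z=\sum_v\lambda'_vF^{[v]}$ satisfies*

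$$\|z\|\le\frac\tau\mu\|F\|,\qquad F^TAz\ge\tau\|F\|^2-(\tau+L)\|z\|^2.\tag{3.4}$$

**Proof.** Let $H_v(\lambda')=F_v^T(Az)_v-\tau\|F_v\|^2$. By Brouwer's theorem, the map $\lambda'\mapsto\Pi_{[0,1]^N}(\lambda'-H(\lambda'))$ has a fixed point. At this point $H_v\le0$ if $\lambda'_v>0$, and $H_v\ge0$ if $\lambda'_v<1$.

The first property gives $z_v^T(Az)_v\le\tau\|z_v\|\|F_v\|$ for every $v$. Hence $\mu\|z\|^2\le\tau\|z\|\|F\|$.

If $\lambda'_v=1$, then $F_v=z_v$, so these blocks together contribute at least $-L\|z\|^2$ to $F^TAz$. By the second property, the other blocks contribute at least $\tau(\|F\|^2-\|z\|^2)$. □

We call constants $L\ge\|G\|$ and $\mu>0$ *valid* on a convex set $U\subset X$ if the following hold on $U$: the map $\Phi$ is continuously differentiable, $\|\nabla\Phi\|\le L$, $\mu(\nabla\Phi)\ge\mu$, and each $g_v$ is $L$-Lipschitz in $x_v$. Here $\nabla\Phi$ denotes the Jacobian. Note that $L\ge\max\{1,\mu\}$. Put

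$$\kappa=\frac L\mu,\qquad\epsilon_0=\frac\mu{32\sqrt L},\qquad T_0=2L^2+32\beta\kappa\sqrt L.$$

At the current iterate, let $A=\nabla\Phi(x)$ and $R(d)=\Phi(x+d)-\Phi(x)-Ad$.

**Lemma 3.4.** *Let $L,\mu$ be valid on $U$. Consider a basic iteration with $x\in U$ and*

$$\sum_{v:F_v\ne0}\frac{\|R(F^{[v]}/k)\|^2}{\|F^{[v]}/k\|^2}\le\epsilon_0^2.\tag{3.5}$$

*(i) We have $\pi_k\ge\mu^2\|F\|^2/(16L)$ and $\pi_k\ge f_k/(41\kappa^2)$.*

*(ii) Suppose also that $t_k\ge T_0$, and that $x+d\in U$ and $\|R(d)\|\le\epsilon_0\|d\|$ whenever $x+d\in X$ and $\|d\|\le\|F\|/t_k$. Then the iteration is successful.*

**Proof.** For $\lambda'\in[0,1]^N$ and $z=\sum_v\lambda'_vF^{[v]}$, the Cauchy–Schwarz inequality and (3.5) give

$$\Big|\sum_v\lambda'_v(c_v-e_v)-F^TAz\Big|\le\epsilon_0\|F\|\|z\|.\tag{3.6}$$

The weight $\lambda_v$ maximizes $sc_v-\frac12s^2\|F_v\|^2$ over $s\in[0,1]$. Therefore

$$\pi_k\ge\sum_v\lambda'_ve_v+F^TAz-\epsilon_0\|F\|\|z\|-\tfrac12\|z\|^2.\tag{3.7}$$

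Take $\lambda'$ from Lemma 3.3 with $\tau=\mu^2/(8L)$. Since $\tau+L+\frac12\le13L/8$, we get

$$\pi_k\ge\tau\|F\|^2\big(1-\tfrac{13}{64}-\tfrac1{32}\big)\ge\frac{\mu^2}{16L}\|F\|^2.$$

Taking all $\lambda'_v=1$ in (3.7) gives $\sum_ve_v\le\pi_k+2L\|F\|^2$. By (2.2), it follows that $f_k\le\pi_k+\frac52L\|F\|^2\le41\kappa^2\pi_k$. This proves (i).

For (ii), write $t=t_k$ and note that $t\ge2L+32\beta$. Inequality (2.1) gives $g_v^TF_v\le-\|F_v\|^2$. If $w_v>0$, then (2.7) yields

$$Ared_v\ge-g_v^Td_v-\tfrac L2\|d_v\|^2\ge w_v\|F_v\|^2\big(1-w_v(\beta+L/2)\big)>0.$$

So no step is discarded in Step 3.

Now let $z=\sum_v\lambda_vF^{[v]}$. By (2.4) and (i),

$$\|z\|^2\le\pi_k,\qquad\|F\|\|z\|\le4\sqrt L\,\pi_k/\mu.$$

We also have $\|d\|\le\|z\|/t$ and, by (3.3), $\|d-z/t\|\le2\beta\|z\|/t^2$. Substituting (3.3) and (3.6) into (3.2) gives

$$\begin{aligned}t\,(f_k-f(x+d))&\ge\pi_k-\Big(2\epsilon_0+\frac{2\beta L}t\Big)\|F\|\|z\|-\Big(\frac{L^2}{2t}+\frac{\beta^2}{2t^2}\Big)\|z\|^2\\&\ge\pi_k\Big(1-\frac14-\frac{T_0}{4t}-\frac1{2048}\Big)\ge\frac{\pi_k}4.\qquad\square\end{aligned}$$

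For a given $T\ge2$, call an iteration *short* if it is basic and $t_k\ge2T$. Call it *good* if it is a fast move, or if it is successful with $t_k<2T$.

**Lemma 3.5.** *Consider consecutive iterations starting at $k_0$. Suppose that each basic one has $\pi_k\ge f_k/(41\kappa^2)$ and is successful if $t_k\ge T$. Then:*

*(i) there are at most $\log_2t_{k_0}$ short iterations, and their steps have total length at most $\sqrt{2f_1}/T$;*

*(ii) each good iteration has $f_{k+1}\le\vartheta f_k$, where $\vartheta=1-1/(328\kappa^2T)$;*

*(iii) the number of unsuccessful iterations exceeds the number of good ones by at most $\log_2(2T)$.*

**Proof.** A short iteration is successful and halves $t_k$. Once $t_k<2T$, this inequality persists, because only values below $T$ can be doubled. Since $\|d\|\le\sqrt{2f_1}/t_k$, summing a geometric series proves (i). Part (ii) follows from Step 4 and the definition of a fast move.

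Finally, once $t_k<2T$, the number $\log_2t_k$ stays in $[0,\log_2(2T))$. It rises by one at each unsuccessful iteration and falls by at most one at each good iteration. This proves (iii). □

We can now prove the global convergence theorem.

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $x^*$ be an accumulation point of Algorithm 2.1. Suppose that $\Phi$ is continuously differentiable near $x^*$ and that $\nabla\Phi(x^*)$ is a block P-matrix. Then $x^*$ is stationary, and the whole sequence converges to $x^*$ R-linearly.*

**Proof.** Choose $L,\mu$ that are valid on $U=\{x\in X:\|x-x^*\|\le2r\}$ for some $r>0$. Decrease $r$ until any two values of $\nabla\Phi$ on $U$ differ by at most $\epsilon_0/\sqrt N$. Let $T=\max\{T_0,4\sqrt{2f_1}/r\}$. By Lemma 3.4, the hypotheses of Lemma 3.5 hold as long as $k\ge T$ and $\|x^{(k)}-x^*\|\le r$.

We first show that $f_k\to0$. This is clear if there are infinitely many fast moves. Otherwise, take any sufficiently large $k$ with $\|x^{(k)}-x^*\|\le r/4$. The short iterations that follow move the iterate by at most $r/4$ in total, and unsuccessful iterations do not move it. By Lemma 3.5, a good iteration must then occur within distance $r/2$ of $x^*$. Thus $f_k$ is reduced by the factor $\vartheta$ infinitely often, and $f_k\to0$.

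Next choose $k_0\ge T$ such that

$$\|x^{(k_0)}-x^*\|\le r/4,\qquad2f_{k_0}\le1,\qquad\sum_{j\ge0}(2\vartheta^jf_{k_0})^{1/4}\le r/2.$$

Every iteration $k\ge k_0$ moves the iterate by at most $(2f_k)^{1/4}$. By induction and Lemma 3.5(i), (ii), all later iterates stay within distance $r$ of $x^*$. By parts (i) and (iii), at least $j/2-O(1)$ of the next $j$ iterations are good.

Hence $f_k$ and $\|x^{(k+1)}-x^{(k)}\|$ tend to zero R-linearly. So the sequence converges R-linearly, and its limit is $x^*$. Finally, $F(x^*)=0$ by (2.2) and continuity. □

The hypothesis of [17] is that $\operatorname{Diag}(\delta_1G_1,\dots,\delta_NG_N)\nabla(-F)$ is uniformly positive definite, where $\delta_v>0$. After scaling $G$ so that $G\succeq I$, this implies $\sum_v\delta_vh_v^T(\nabla\Phi\,h)_v>0$ for $h\ne0$, with $\Phi$ from Choice I. At least one term must be positive, so we obtain the following.

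**Corollary 3.1.** *Use Choice I and let Assumption 3.1 hold. If $F$ is continuously differentiable near one accumulation point, and Yuan's positive definiteness condition holds at that point, then the whole sequence converges R-linearly to a stationary point.*

Uniform hypotheses remove the need to assume that an accumulation point exists.

**Theorem 3.2.** *Let Assumption 3.1 hold, let $L,\mu$ be valid on $X$, and let $\nabla\Phi$ be $M$-Lipschitz on $X$. Put $T=\max\{T_0,\,16M\sqrt{2Lf_1}/\mu\}$. From any starting point, the iterates converge R-linearly to a stationary point. For $0<\varepsilon<f_1$, at most*

$$4T+656\,\kappa^2T\ln(f_1/\varepsilon)$$

*iterations are needed to obtain $f_k\le\varepsilon$. Each basic iteration uses at most $N+1$ new values of $g$.*

**Proof.** We have $\|R(d)\|\le\frac12M\|d\|^2$ and $M\|F\|/(2T)\le\epsilon_0$. The left side of (3.5) is at most $M^2\|F\|^2/(4k^2)$. Thus Lemmas 3.4 and 3.5 apply from $k_0=\lceil T\rceil$ onwards.

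There are at most $T$ earlier iterations, and $\log_2t_{k_0}\le T$. From $k_0$ onwards, at most $1+328\kappa^2T\ln(f_1/\varepsilon)$ good iterations occur while $f_k>\varepsilon$. Lemma 3.5 now gives the bound, since $2+\log_2(2T)\le2T$. Convergence follows as in Theorem 3.1. The new values of $g$ are those in (2.3) and at the trial point. □

With Choice II, the hypotheses of Theorem 3.2 make each $u_v$ convex in $x_v$, so the limit is a Nash equilibrium.

**Example 3.1.** Take five unconstrained scalar players with $u_v=\frac12x_v^2+3x_vx_{v+1}$, where indices are cyclic. Then $g(x)=Ax$ with $A$ circulant. If $h\ne0$ and $h_v(h_v+3h_{v+1})\le0$ for all $v$, the signs of $h$ must alternate around an odd cycle, which is impossible. So $A$ is a P-matrix and Theorem 3.2 applies.

However, $A$ has the eigenvalue $1+3e^{4\pi i/5}$, whose real part is negative. No positive diagonal $W$ gives $h^TWAh\ge0$ for all $h$, because averaging over cyclic shifts would then give $h^TAh\ge0$. Hence Yuan's hypothesis, weighted monotonicity and weighted variational stability all fail.

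With exact Hessians and equal parameters $\tau_v\ge1$, $\delta_v$ and $t_{v,1}$ for all players, the method of [17] takes steps $x\mapsto(I-\alpha_kA)x$ with $\alpha_k>0$. (We read its ratio $0/0$ as $1$.) These steps never reduce the component of $x$ belonging to the above eigenvalue, so that method fails from almost every starting point.

## 4 Local Convergence

Neither exact Hessian models nor plain Newton steps give what we want.

**Example 4.1.** Let $u_v=\frac12x_v^2-\frac34x_1x_2$ for $v=1,2$, with $X=\mathbb R^2$. The Jacobian of $g$ is positive definite and the equilibrium is $0$. With $B_{v,k}=1$ and any radius, the solution of the subproblem puts the new $x_v$ between the old $x_v$ and $\frac34$ of the opponent's variable. Starting from $(1,1)$, both variables are therefore at least $(3/4)^j$ after $j$ steps. On the other hand, the Newton step from $(1,1)$ has $Ared_v=-\frac14$ for both players.

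Our remedy has two parts. There is always a direction of approach along which the Newton step is improving for every player. Under a connectivity assumption, this direction can be reached by a bounded number of improving steps.

**Lemma 4.1.** *Let $A$ have symmetric positive definite diagonal blocks, let $a_0$ be the least of their eigenvalues, and put $\delta=a_0/(8\|A\|)$. Choose $h_1,\dots,h_N$ in turn with $\|h_v\|=\delta^{v-1}$, fixing the sign of $h_v$ so that $h_v^T\sum_{u<v}A_{vu}h_u\ge0$. Then $1\le\|h\|\le2$ and*

$$h_v^T(Ah)_v-\tfrac12h_v^TA_{vv}h_v\ge\tfrac14a_0\delta^{2N-2}\qquad(v=1,\dots,N).\tag{4.1}$$

**Proof.** Since $\delta\le1/8$, the bound on $\|h\|$ holds and $\sum_{u>v}\|h_u\|\le2\delta^v$. The left side of (4.1) is therefore at least $\frac12a_0\delta^{2v-2}-2\|A\|\delta^{2v-1}=\frac14a_0\delta^{2v-2}$. □

The *interaction graph* of $A$ has the players as vertices, with an arc $u\to v$ when $u\ne v$ and $A_{vu}\ne0$. For $a\in(0,1)$, we call $A$ *$a$-regular* if:

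* its interaction graph is strongly connected;
* $\|A\|\le1/a$, and each diagonal block is symmetric with $A_{vv}\succeq aI$;
* each nonzero off-diagonal block has norm at least $a$.

Consider the quadratic model game whose gradient at the displacement $y$ is $q+Ay$. In this game, a unilateral step $d_v$ changes the objective of player $v$ by $(q+Ay)_v^Td_v+\frac12d_v^TA_{vv}d_v$. Given a unit vector $\xi_v$, to *relax* player $v$ with factor $\omega$ means to take

$$d_v=-\omega r_v\xi_v,\qquad r_v=\frac{\xi_v^T(q+Ay)_v}{\xi_v^TA_{vv}\xi_v}.\tag{4.2}$$

For $0\le\omega<2$, this step is either zero or lowers the player's objective.

**Lemma 4.2.** *Let $A$ be $a$-regular, $q\ne0$ and $\|s\|\le\|q\|/a$. One can construct unit vectors $\xi_v$ and a path from $y=0$ to $y=s$ with at most $m$ steps, along which $\|y\|\le C\|q\|$. At each step, each player does one of the following:*

* *it stays where it is;*
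* *it is relaxed with a factor in $[0,2-\theta]$;*
* *it jumps to $s_v$, and this unilateral move lowers its model objective by at least $\|q\|^2$.*

*The constants $m$, $C$ and $\theta>0$ depend only on $a$ and $N$. The construction does not use $a$.*

**Proof.** By scaling, assume $\|q\|=1$. The letters $c,C$ and the $O$-terms denote positive constants and bounds depending only on $a,N$. The plan is to build up a large displacement of one player by using a cycle of the graph, and then to pass this displacement from player to player.

*Directions.* Given unit vectors $p_1,\dots,p_J$, form $\sum_j\pm3^{-j}p_j$. Choose the $j$th sign to agree with the inner product of $p_j$ and the preceding partial sum. The sum has norm at most $\frac12$, and its inner product with $p_j$ has modulus at least $\frac123^{-j}$. After normalization we obtain a unit vector $\xi$ with $|\xi^Tp_j|\ge3^{-J}$ for all $j$.

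Choose $\xi_1,\dots,\xi_N$ in turn by this rule. For $\xi_v$, use the normalized nonzero vectors among:

* $q_v$;
* $A_{vu}\xi_u$ and $A_{uv}^T\xi_u$, for $u<v$;
* leading right singular vectors of those matrices $A_{uv}$ and $A_{vu}^T$, $u>v$, that are nonzero.

Then $|\xi_v^Tq_v|\ge c\|q_v\|$ and $|\xi_v^TA_{vu}\xi_u|\ge c\|A_{vu}\|$ for $u\ne v$. As long as $y_v=\tau_v\xi_v$ for every $v$, we have

$$r_v=r_v(0)+\tau_v-\sum_{u\ne v}\gamma_{vu}\tau_u,\qquad\gamma_{vu}=-\frac{\xi_v^TA_{vu}\xi_u}{\xi_v^TA_{vv}\xi_v}.\tag{4.3}$$

Here $c\le|\gamma_{vu}|\le C$ on arcs $u\to v$, and $\gamma_{vu}=0$ otherwise. Also $\max_v|r_v(0)|\ge c$.

*Stage 1: bringing a residual to a cycle.* Take a shortest directed cycle and relabel it $1\to2\to\dots\to\ell\to1$. There are no other arcs among its vertices, since such an arc would create a shorter cycle.

Follow a shortest path from a player with largest $|r_v(0)|$ to player 1. At the arc $u\to v$, relax $u$ with factor 1 if $|r_v|<\frac12|\gamma_{vu}r_u|$, and otherwise do nothing. The relaxation changes $r_v$ by $\gamma_{vu}r_u$. In either case, the new $|r_v|$ is at least half the old $|\gamma_{vu}r_u|$. At the end of the path, $|r_1|\ge c$.

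A *sweep* relaxes players $2,\dots,\ell-1$ one after another with factor 1. It is empty if $\ell=2$. A sweep makes $r_2=\dots=r_{\ell-1}=0$ and leaves $r_1$ unchanged. Perform one sweep.

*Stage 2: amplification.* Players outside the cycle now stay fixed. A *round* $(\omega,\omega')$ relaxes players 1 and $\ell$ simultaneously with these factors and then performs a sweep.

Let $\alpha=\tau_1$ and $\zeta=\tau_1-r_1$. By (4.3), $\zeta-\gamma_{1\ell}\tau_\ell$ is a bounded constant. After each sweep, $\tau_2,\dots,\tau_{\ell-1}$ are fixed affine functions of $\alpha$ with bounded coefficients. Hence a round acts by

$$\alpha^+=\alpha+\omega(\zeta-\alpha),\qquad\zeta^+=\zeta+\omega'(p\alpha+b-\zeta).\tag{4.4}$$

Here $p$ is the product of the $\gamma_{vu}$ around the cycle, and $b$ is constant. We have $c\le|p|\le C$ and $|b|\le C$. Initially $|\alpha|,|\zeta|\le C$ and $|\alpha-\zeta|\ge c$. Put

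$$\bar\omega=2-\frac{|p|}{2+2|p|}\in(3/2,2),$$

and let $K\ge1$ be an integer to be chosen below.

Suppose first that $p>0$. Define

$$z_-=\zeta-\sqrt p\,\alpha-\frac b{1+\sqrt p},\qquad z_+=\zeta+\sqrt p\,\alpha,\qquad\Lambda_\pm=1-\bar\omega\pm\bar\omega\sqrt p.$$

The round $(1,0)$ changes $z_-$ by $\sqrt p(\alpha-\zeta)$. Perform it if it increases $|z_-|$. In either case we now have $|z_-|\ge c$.

Next perform $K$ rounds $(\bar\omega,\bar\omega)$. Each maps $z_-$ to $\Lambda_-z_-$ and $z_+$ to $\Lambda_+z_++\bar\omega b$. Since $2-\bar\omega\le\sqrt p/4$,

$$|\Lambda_-|\ge1+\tfrac34\sqrt p,\qquad|\Lambda_-|-|\Lambda_+|=2\min\{\bar\omega-1,\bar\omega\sqrt p\}\ge c.$$

Thus $|z_-|\to\infty$ and $z_+/z_-\to0$ as $K\to\infty$. It follows that $\zeta/z_-\to\frac12$ and $\alpha/z_-\to-1/(2\sqrt p)$.

Suppose instead that $p<0$. Put $\bar\alpha=b/(1-p)$ and perform $K$ rounds $(\bar\omega,\bar\omega)$. The quantity $|p|(\alpha-\bar\alpha)^2+(\zeta-\bar\alpha)^2$ is initially at least $c$, and each round multiplies it by

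$$(1-\bar\omega)^2+\bar\omega^2|p|\ge1+|p|.$$

After these rounds, perform the round $(1,0)$ if $|\zeta|>|\alpha|$. Now $|\alpha|\to\infty$ as $K\to\infty$. Then perform the round $(0,1)$, which gives $\zeta=p\alpha+b$.

In both cases, $\alpha\zeta<0$ for large $K$, and $|\zeta|\to\infty$. These statements are uniform over all data with the given $a,N$. When $\alpha\zeta<0$, the factor $\alpha/(\alpha-\zeta)$ lies in $(0,1)$. The round $(\alpha/(\alpha-\zeta),0)$ then sets $\alpha=0$ and preserves $\zeta$. After this round,

$$y=S_0\,\xi^{[\ell]}+O(1),\tag{4.5}$$

where the remainder is bounded independently of $K$, and $|S_0|\to\infty$ uniformly as $K\to\infty$.

*Stage 3: delivery.* Choose a directed walk $\ell=v_0\to v_1\to\dots\to v_J$ that visits every player, with $J\le N^2$. At step $j=0,\dots,J$, player $v_j$ jumps to $s_{v_j}$. If $j<J$, player $v_{j+1}$ is simultaneously relaxed with factor 1. By induction from (4.5), before step $j$ we have

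$$y=S_j\,\xi^{[v_j]}+O(1),\qquad\text{where }S_{j+1}=\gamma_{v_{j+1}v_j}S_j.$$

For $v=v_j$, the jump is $-S_j\xi_v+O(1)$ and the player's gradient is $S_jA_{vv}\xi_v+O(1)$. Its model objective therefore changes by

$$-\tfrac12S_j^2\,\xi_v^TA_{vv}\xi_v+O(|S_j|+1).$$

This is at most $-1$ for large $K$. The last action of every player is a jump, so the path ends at $s$.

Finally, take the least $K$ for which $\alpha\zeta<0$ before the last round of Stage 2 and every jump gains at least 1. By the uniform estimates above, $K\le C$. The number of steps is therefore bounded. All relaxation factors lie in $[0,\bar\omega]$, with $2-\bar\omega\ge c$, so all displacements are bounded as well. □

**Corollary 4.1.** *Let $X=\mathbb R^n$ and $g(x)=A(x-x^*)$, where $A$ is nonsingular and has positive definite diagonal blocks. From every starting point, a finite sequence of improving steps ends at the equilibrium $x^*$.*

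**Proof.** Treat the strongly connected components of the interaction graph in an order in which all arcs between components point forwards. Suppose that the components preceding $I$ have reached their equilibrium values. The gradient of the players in $I$ is then $A_{II}(x_I-x_I^*)$, and $A_{II}$ is nonsingular because $A$ is block triangular. If $x_I\ne x_I^*$, use a best response when $I$ is a single player, and Lemma 4.2 otherwise. □

We now specify the fast moves in Step 2 of Algorithm 2.1. A counter $\sigma$, initially 1, is kept between iterations.

**Algorithm 4.1.** *(A fast move from $x=x^{(k)}$)*

*Step 1.* Let $q=g(x)$. Approximate $\nabla g(x)$ by forward differences with increment $\|q\|$. Symmetrize the diagonal blocks, and replace each off-diagonal block of norm at most $\|q\|^{1/2}$ by zero. Call the result $\tilde A$. Abandon the attempt unless $\tilde A$ is nonsingular, its diagonal blocks are positive definite and its graph is strongly connected.

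*Step 2.* Take $h$ from Lemma 4.1 for $\tilde A$, and set

$$\hat x=x-\tilde A^{-1}q+\rho h,\qquad\rho=\min\{\sigma\|q\|^2,\|q\|^{3/2}\}.\tag{4.6}$$

*Step 3.* If the single step from $x$ to $\hat x$ is a fast move and $Ared_v\ge\|q\|^2/\sigma$ for every $v$, return it.

*Step 4.* Otherwise increase $\sigma$ by one, and construct the path of Lemma 4.2 for $\tilde A$, $q$ and $s=\hat x-x$. Trace this path from $x$ with the same directions, factors and jump targets, but use the true gradient $g_v(x+y)$ in the numerator of (4.2). Return the resulting *detour* if it is a fast move.

The attempt is also abandoned if a required point lies outside $X$. If no move is returned, a basic iteration is performed.

**Theorem 4.1.** *Let $x^*$ be an interior point of $X$ with $g(x^*)=0$, and let $\nabla g$ be Lipschitz near $x^*$. Suppose that $A=\nabla g(x^*)$ is nonsingular, has positive definite diagonal blocks and has a strongly connected interaction graph. Use Algorithm 4.1 at every iteration of Algorithm 2.1.*

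*There is a neighbourhood of $x^*$ such that, once an iterate enters it, either the algorithm stops at $x^*$ or the following hold.*

*(i) Every later iteration is a fast move with a uniformly bounded number of steps. All but finitely many consist of a single improving step.*

*(ii) The iterates converge to $x^*$, and $\|x^{(k+1)}-x^*\|=O(\|x^{(k)}-x^*\|^2)$.*

*(iii) For large $k$, the step of each player is the unconstrained minimizer of a model (2.5), with symmetric positive definite matrices $B_{v,k}$ that are uniformly bounded.*

**Proof.** Let $\eta=\|x-x^*\|>0$ be small. The estimates in the first part of the proof are uniform in $\sigma\ge1$.

Since $A$ is nonsingular, $\|q\|$ is bounded above and below by positive multiples of $\eta$. The difference approximation is within $O(\eta)$ of $A$. Hence the threshold $\|q\|^{1/2}$ removes exactly those off-diagonal blocks that vanish in $A$, and $\tilde A=A+O(\eta)$. As $q=A(x-x^*)+O(\eta^2)$, we obtain

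$$\hat x-x^*=\rho h+O(\eta^2)=O(\eta^{3/2}).\tag{4.7}$$

Thus Lemma 4.2 applies with a fixed $a$.

For $\|y\|=O(\eta)$, we have $g(x+y)=q+\tilde Ay+O(\eta^2)$. By induction over the at most $m$ steps, the detour differs from the planned path by $O(\eta^2)$. It ends exactly at $\hat x$, because the last action of every player is a jump.

We check that its steps are improving. Each jump has $Ared_v\ge\|q\|^2-O(\eta^3)>0$. For a nonzero relaxation, with $r_v$ computed from the true gradient, Taylor's theorem gives

$$Ared_v=\omega r_v^2\,\xi_v^T\tilde A_{vv}\xi_v\Big(1-\frac\omega2\big(1+O(\eta)\big)\Big).$$

This is positive because $\omega\le2-\theta$.

Near $x^*$ we have $F=-g$ and $f=\frac12g^TGg$. The detour stays within $O(\eta)$ of $x$, so it is feasible and stays within $\|F(x)\|^{1/2}$ of $x$. By (4.7), $f(\hat x)\le\frac12f(x)$. Hence the detour is a fast move.

It follows that, in a small ball about $x^*$, the next iterate is always $\hat x$, whether it comes from Step 3 or Step 4. By (4.7), the iterates remain in this ball and converge to $x^*$.

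Suppose that Step 4 is reached infinitely often. Then $\sigma\to\infty$. Denote the data at iteration $k$ by $q^{(k)}$, $h^{(k)}$ and $\rho_k$. By (4.6), $\rho_k/\|q^{(k)}\|^2\to\infty$, so (4.7) gives

$$x^{(k+1)}-x^*=\rho_k\big(h^{(k)}+o(1)\big).$$

Write $h=h^{(k)}$. At iteration $k+1$, the gradient is $\rho_kAh+o(\rho_k)$. By (4.7) again, the step to the new target is $-\rho_kh+o(\rho_k)$. For this step,

$$Ared_v=\rho_k^2\Big(h_v^T(Ah)_v-\tfrac12h_v^TA_{vv}h_v+o(1)\Big).$$

Since $\tilde A\to A$, inequality (4.1) shows that $Ared_v\ge c\|q^{(k+1)}\|^2$ for all $v$ and all large $k$, with a fixed $c>0$. Eventually $1/\sigma\le c$, and Step 3 then always returns a move. This is a contradiction.

So Step 4 is reached only finitely often, which proves (i). Moreover, $\sigma$ is eventually constant. Hence $\rho=O(\eta^2)$ in (4.7), which proves (ii).

For (iii), let $d$ be a step returned in Step 3. Near $x^*$, each $u_v$ is convex in $x_v$, so $-q_v^Td_v\ge Ared_v\ge\|q\|^2/\sigma$. Use the BFGS formula

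$$B_{v,k}=I-\frac{d_vd_v^T}{\|d_v\|^2}+\frac{q_vq_v^T}{-q_v^Td_v}.$$

This matrix is positive definite, has norm at most $1+\sigma$, and satisfies $B_{v,k}d_v=-q_v$. □

By (iii), the final steps solve the subproblems of [17], with bounded model matrices and any radii at least $\|d_v\|$, and they pass the acceptance test of [17]. Combining the global and local theorems gives our main result.

**Corollary 4.2.** *Use Algorithm 4.1 at every iteration, and let the hypotheses of Theorem 3.1 hold at an accumulation point $x^*$. Suppose that $x^*$ is interior, $\nabla g$ is Lipschitz near $x^*$, and the interaction graph of $\nabla g(x^*)$ is strongly connected. Then the whole sequence converges Q-quadratically to $x^*$, which is a strict local Nash equilibrium, and every step taken is improving.*

**Proof.** By Theorem 3.1, $x^{(k)}\to x^*$ and $F(x^*)=0$. Since $x^*$ is interior, $g(x^*)=0$ and $\Phi=Gg$ near $x^*$. Thus $GA$ is a block P-matrix, where $A=\nabla g(x^*)$. In particular, $A$ is nonsingular.

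If $A_{vv}y=\lambda y$ with $y\ne0$, apply (3.1) to the vector whose only nonzero block is $y$. This gives $\lambda\,y^TG_vy>0$. So the symmetric blocks $A_{vv}$ are positive definite. Hence $x^*$ is a strict local equilibrium, and Theorem 4.1 applies. □

## 5 Discussion

Simultaneous moves are essential in Theorem 4.1, which is relevant to the Gauss–Seidel extension suggested in [17]. Let $u_v=\frac12x_v^2-2x_1x_2$ for $v=1,2$. The Jacobian has negative determinant. It is therefore not a P-matrix, and the equilibrium $0$ is unstable for gradient dynamics with any positive weights.

An improving move by one player lowers the potential $\frac12(x_1^2+x_2^2)-2x_1x_2$. This potential is negative at $(\epsilon,\epsilon)$ for every $\epsilon\ne0$, so no sequence of one-player improving moves from such a point converges to $0$. In contrast, every step of

$$(1,1)\to(2.8,1)\to(2,10)\to(2,0)\to(0,0)$$

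is improving, and only the second step moves both players.

The quadratic rate has a cost. Algorithm 4.1 needs $n$ additional values of $g$ to form $\tilde A$, and it solves a coupled linear system. The method is thus coordinated, and the impossibility theorem for uncoupled dynamics [5] does not apply to it. A detour can be long when the chosen cycle is weakly coupled, and the constant in Theorem 4.1(ii) can be large. We do not claim a computational advantage over Newton's method. Our result is that its order of convergence is compatible with unilateral descent for every player at every step.

Two questions remain open. One is whether the quadratic rate extends to boundary equilibria and to interaction graphs that are not strongly connected. The other is whether the block P-property can be removed from the global theory for nonlinear games, as Corollary 4.1 does for unconstrained quadratic games.
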